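\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb R}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\ee}{\mathbb E}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title[Restoring drifts and transportation inequalities]{Restoring drifts can destroy the transportation cost-information inequalities for the stochastic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Li and Wang proved Talagrand's inequality ${\bf T_2}$, in the uniform norm, for the three-dimensional stochastic wave equation with additive noise and Lipschitz drift $b$. We show that monotonicity cannot replace the Lipschitz condition. For Riesz noise and zero initial data, even ${\bf T_1}$ fails for some smooth nonincreasing drifts whose derivative grows as slowly as we wish. For drifts with $vb(v)\le0$ and $|b'(v)|\le K(1+|v|)^{q-1}$, $1\le q\le2$, we determine the largest possible loss. The supremum of the solution over a backward light cone has tails at most $\exp(-c\lambda^{4/(q+1)})$, and for some such drift this exponent is attained at a single point.

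\vskip0.3cm
\noindent{\bf Keywords:} Stochastic wave equation; Transportation cost-information inequality; Monotone drift; Focusing.

\vskip0.3cm
\noindent{\bf MSC:} 60H15; 60E15; 35L71.

\section{Introduction}

We ask which drifts $b$ allow a transportation cost-information inequality for the equation
\begin{equation}\label{SPDE}
\begin{cases}
\big(\frac{\partial^2}{\partial t^2}-\Delta\big)u(t,x)=b(u(t,x))+\dot F(t,x),\\
u(0,x)=\frac{\partial}{\partial t}u(0,x)=0,
\end{cases}
\end{equation}
on $[0,T]\times\rr^3$. The Gaussian noise $\dot F$ is white in time and has spatial covariance $f(x)=|x|^{-\beta}$, where $0<\beta<2$.

For Lipschitz $b$, the random field solution was constructed by Dalang \cite{Dal}, and its H\"older continuity is due to Dalang and Sanz-Sol\'e \cite{DS}. Coefficients which are superlinear by a logarithmic factor are treated in \cite{MS,HT}.

For probability measures $\pp,\qq$ on a metric space, write $W_p(\qq,\pp)$ for the Wasserstein distance of order $p$ and $\mathbf H(\qq|\pp)$ for the relative entropy.

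\begin{definition}
We say that $\pp$ satisfies ${\bf T_p}(C)$ if $W_p(\qq,\pp)\le\sqrt{2C\,\mathbf H(\qq|\pp)}$ for every $\qq$.
\end{definition}

The weakest of these inequalities is ${\bf T_1}$, and it already forces Gaussian tails on Lipschitz functions. Talagrand \cite{Tal} proved ${\bf T_2}$ for Gaussian measures; see \cite{FU} for Wiener space and \cite{DGW} for diffusions. For parabolic SPDEs, ${\bf T_2}$ was obtained in the $L^2$ metric in \cite{WZ} and in the uniform metric in \cite{KS,SZ1}. In the parabolic theory, a one-sided condition on the drift can often replace the Lipschitz condition. R. Li and X. Wang \cite{LiR} proved ${\bf T_1}$ for locally monotone drifts. Shang and Zhang \cite{SZ2} recently proved ${\bf T_2}$ in the uniform metric for invariant measures of dissipative reaction-diffusion equations, with a constant in which the drift enters only through its dissipativity. Inequalities adapted to heavier tails are studied in \cite{BV,GJ}.

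For the wave equation, Y. Li and X. Wang \cite{LW} proved ${\bf T_2}$ in the uniform norm when $b$ is $K$-Lipschitz, for a class of noises and initial data containing ours. Their constant contains the factor $e^{T^4K^2/2}$. When $vb(v)\le0$, the force points towards the origin and the energy is nonnegative. One may then hope to remove both this factor and the Lipschitz condition, and for $b(v)=-Kv$ the best constant even tends to zero as $K\to\infty$.

We show that this cannot be done in general. Suppose that $vb(v)\le0$ and $|b'(v)|\le L(|v|)$, with $L\ge1$ concave and nondecreasing. Then the deviations of probability $e^{-\lambda^2}$ have size at most $C\lambda\sqrt{L(\lambda)}$ on a backward light cone, and there is a drift for which this size is attained for all large $\lambda$. Hence ${\bf T_1}$ holds throughout this class if and only if $L$ is bounded. The same equivalence holds for nonincreasing drifts, for which we obtain deviations of size $\lambda\log L(\lambda)$ along a sequence. We do not know the exact size for nonincreasing drifts, and we do not decide whether ${\bf T_1}$ holds for pure powers.

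The upper bound adapts J\"orgens' use of the energy flux through light cones \cite{Jor}; see also \cite{BS}. The main contribution is the two examples. In both, a shift of the noise of norm $O(\lambda)$ switches on a large force in a thin layer along a backward light cone. The layer carries little energy, but Kirchhoff's formula at the vertex sees the whole force. Tao \cite{Tao} used focusing, with a nonlinearity built for the purpose, to obtain blow-up for wave systems in dimensions $d\ge11$. In our sharp example a front converts stored potential energy into a thin wave, a picture borrowed from the decay of a false vacuum \cite{Col}.

Section 2 fixes the setting and states the results. Section 3 contains the proofs.

\section{Framework and main results}

\subsection{Framework}

If $u$ solves \eqref{SPDE} and $\alpha=(3-\beta)/2$, then $T^{-\alpha}u(Tt,Tx)$ solves it on $[0,1]$, with a noise of the same law and with the drift
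\begin{equation}\label{scale}
v\longmapsto T^{2-\alpha}b(T^\alpha v).
\end{equation}
We therefore take $T=1$ unless $T$ is mentioned. Put
$$
D:=\{(t,x):0\le t\le1-|x|\},\qquad \|u\|:=\sup_D|u|,\qquad \Box:=\partial_t^2-\Delta .
$$
The fundamental solution $G(t)$ is the uniform measure of mass $t$ on the sphere of radius $t$. The solution of $\Box y=\psi$ with zero data is
$$
\GG\psi(t,x):=\int_{|x'|\le t}\frac{\psi(t-|x'|,x+x')}{4\pi|x'|}\,dx' .
$$
Let $Z$ be the continuous Gaussian field solving \eqref{SPDE} for $b=0$. A solution of \eqref{SPDE} is a continuous field with $u=Z+\GG b(u)$. We denote its law by $\pp_b$.

Picard iteration gives three facts about an equation $w=w_0+\GG\phi(w)$ with $\phi$ Lipschitz. It has a unique solution. The value of $w$ at a point depends only on $w_0$ in the backward cone of that point. If $\phi$ is nondecreasing, then $w$ is nondecreasing in $w_0$.

\vskip0.2cm
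{\bf Hypothesis (H)}:
\begin{itemize}
\item[(H.1)] $L:[0,\infty)\to[1,\infty)$ is concave and nondecreasing.
\item[(H.2)] $b$ is locally Lipschitz, $vb(v)\le0$ for all $v$, and $|b'(v)|\le L(|v|)$ a.e.
\end{itemize}
\vskip0.2cm
By concavity, $\ell:=\lim_{s\to\infty}L(s)/s$ is finite and
\begin{equation}\label{conc}
L(s)\le L(A)\max(1,s/A),\qquad s\ge0,\ A>0 .
\end{equation}

The spectral measure of the noise is $\mu(dk)=c_\beta|k|^{\beta-3}dk$. Let $\HH$ be the Hilbert space with $\|h\|_\HH^2=\iint h(x)f(x-y)h(y)\,dxdy$, and let $\HH_T=L^2([0,T];\HH)$. Shifting the noise by $h\in\HH_T$ adds the force $g_h(t)=f*h(t)$ and replaces $Z$ by $Z+\GG g_h$. Up to a constant, $\|h(t)\|_\HH$ is the norm of $g_h(t)$ in $\dot H^{\alpha}(\rr^3)$. Since $H^2\subset\dot H^\alpha\subset L^{6/\beta}$ and $Z$ has bounded variance,
\begin{equation}\label{CM}
\|\GG g_h\|+\|g_h\|_{L^2(D)}\le C_\beta\|h\|_{\HH_1},\qquad
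\|h\|_{\HH_1}\le C_\beta\|g_h\|_{L^2([0,1];H^2)} .
\end{equation}
We use three standard Gaussian facts.
\begin{itemize}
\item[(G.1)] (Borell \cite{Bor}) If $\pp(\|Z\|\le M)\ge1/2$, then outside an event of probability at most $e^{-A^2/2}$ we have $Z=z+\GG g_h$ on $D$, with $\|z\|\le M$ and $\|h\|_{\HH_1}\le A$.
\item[(G.2)] (Cameron--Martin and Cauchy--Schwarz) For measurable $E$ and $h\in\HH_1$, we have $\pp(Z\in E)\ge e^{-\|h\|_{\HH_1}^2}\,\pp(Z+\GG g_h\in E)^2$.
\item[(G.3)] (\cite{Tal,FU}) A law with finite entropy $\mathbf H$ relative to the law of $Z$ is the law of $Z+\GG g_h$ for some random $h$ with $\ee\|h\|_{\HH_T}^2\le2\mathbf H$.
\end{itemize}

\subsection{Main results}

\begin{thm}\label{upper}
Under Hypothesis (H), equation \eqref{SPDE} has a unique solution. There is $C=C(\beta,\ell)$ such that, for all sufficiently large $\lambda$,
$$
\pp\Big(\|u\|>C\lambda\sqrt{L(\lambda)}\Big)\le e^{-\lambda^2}.
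$$
\end{thm}

The main result is that this bound is attained for every $L$.

\begin{thm}\label{sharp}
Let $L$ satisfy (H.1). There are $c=c(\beta,\ell)>0$ and an odd drift $b$ satisfying (H.2) such that, for all sufficiently large $\lambda$,
$$
\pp\Big(|u(1,0)|>c\lambda\sqrt{L(\lambda)}\Big)\ge e^{-\lambda^2}.
$$
\end{thm}

The drift constructed for Theorem \ref{sharp} is not monotone in general. However, monotonicity does not restore Gaussian tails.

\begin{thm}\label{mono}
Let $L$ satisfy (H.1). There are $c=c(\beta)>0$, an odd nonincreasing $b\in\CC^\infty(\rr)$ satisfying (H.2), and $\lambda_j\to\infty$ such that
$$
\pp\big(|u(1,0)|>c\lambda_j\log L(\lambda_j)\big)\ge e^{-\lambda_j^2}.
$$
If $L$ is unbounded, then $\ee\exp(\varepsilon u(1,0)^2)=\infty$ for all $\varepsilon>0$, and $\pp_b$ satisfies no inequality ${\bf T_p}(C)$, $p\ge1$, for the uniform norm on $D$ or on $[0,1]\times\rr^3$.
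\end{thm}

For power growth, these theorems identify the inequality which replaces ${\bf T_1}$.

\begin{cor}\label{power}
Let $L(s)=K(1+s)^{q-1}$ with $K\ge1$ and $1\le q\le2$.
\begin{itemize}
\item[(a)] For every $b$ satisfying (H.2) there is $C$ such that, for all $\qq$ on $\CC(D)$,
$$
W_1(\qq,\pp_b)\le C\big(\mathbf H(\qq|\pp_b)^{1/2}+\mathbf H(\qq|\pp_b)^{(q+1)/4}\big).
$$
\item[(b)] For the drift of Theorem \ref{sharp}, $-\log\pp(|u(1,0)|>\lambda)\asymp\lambda^{4/(q+1)}$ as $\lambda\to\infty$, and no inequality $W_1\le C(1+\mathbf H^{\theta})$ with $0<\theta<(q+1)/4$ holds.
\end{itemize}
\end{cor}

The examples also limit the constant within the Lipschitz setting of \cite{LW}. For $T>0$, define the Gaussian tail constant
$$
\Lambda_T(b):=\limsup_{\lambda\to\infty}\frac{\lambda^2}{-2\log\pp(\sup_{TD}|u|>\lambda)} .
$$

\begin{cor}\label{lip}
Let $KT^2\ge1$. For Lipschitz $b$, the inequality ${\bf T_1}(C)$ in the uniform norm forces $C\ge\Lambda_T(b)$. Moreover, with constants depending only on $\beta$:
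\begin{itemize}
\item[(a)] $\sup\{\Lambda_T(b):\ b\text{ is $K$-Lipschitz},\ vb(v)\le0\}\asymp KT^{5-\beta}$;
\item[(b)] $\Lambda_T(b)\ge cT^{3-\beta}\log^2(KT^2)$ for some odd nonincreasing $K$-Lipschitz $b$.
\end{itemize}
\end{cor}

For comparison, we record the best constant without a sign condition. This is elementary, and growth at a rate of order $\sqrt K$ already appears in the moment bounds of \cite{MS}.

\begin{prop}\label{exact}
If $b$ is $K$-Lipschitz, then $\pp_b$ satisfies ${\bf T_2}(C_*)$ for the uniform norm on $[0,T]\times\rr^3$, where
$$
C_*=\int_0^T\!\!\int_{\rr^3}\bigg|\frac{\sinh(t\sqrt{K-|k|^2})}{\sqrt{K-|k|^2}}\bigg|^2\mu(dk)\,dt .
$$
For $b(v)=Kv$, no smaller constant is possible, even in ${\bf T_1}$.
\end{prop}

\section{The proofs}

\subsection{Four lemmas}

Put $V(v):=-\int_0^vb\ge0$. The first lemma gives the upper bound, and it also controls the neighbourhood of the vertex in Theorem \ref{sharp}.

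\begin{lem}\label{energy}
Let $L>0$ be concave and nondecreasing, and let $b$ satisfy (H.2). Let $u,z\in\CC(D)$, and suppose that $y=u-z$ solves $\Box y=b(u)+g$ with zero data. Assume that
$$
\|z\|\le M\le A,\qquad L(A)\ge1,\qquad ML(A)\le\gamma A,\qquad\|g\|_{L^2(D)}\le\gamma A .
$$
Then for $(t,x)\in D$ and $0<\rho\le1$,
$$
\int_{|x'|\le\rho\wedge t}\frac{|b(u(t-|x'|,x+x'))|}{4\pi|x'|}\,dx'\le C_\gamma\,\rho^{1/4}A\sqrt{L(A)},
$$
where $C_\gamma$ depends only on $\gamma$.
\end{lem}

\begin{proof}
Extend $y$ by zero to negative times and mollify it with kernels supported in the forward light cone. This gives smooth $y_n\to y$, uniformly on $D$, with zero data and with $\Box y_n=b(y_n+z)+g_n$, where $g_n\to g$ in $L^2(D)$. After doubling $\gamma$, we may thus assume that $y$ is smooth. By \eqref{conc},
\begin{equation}\label{diff}
|b(u)-b(y)|\le ML(|y|+M)\le\gamma(2A+|y|).
\end{equation}

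Let $E(s)$ be the integral of $\frac12(\partial_sy)^2+\frac12|\nabla y|^2+V(y)$ at time $s$ over the ball $B_s$ with centre $x$ and radius $t-s$. Put $\tilde y(x')=y(t-|x'|,x+x')$. The energy identity reads
$$
E(s)+\int_{t-s\le|x'|\le t}\Big(\tfrac12|\nabla\tilde y|^2+V(\tilde y)\Big)dx'
=\int_0^s\!\!\int_{B_{s'}}\big(b(u)-b(y)+g\big)\,\partial_{s'}y .
$$
Since $\|y(s)\|_{L^2(B_s)}^2\le2\int_0^sE$, the bound \eqref{diff} and Gronwall's inequality show that both terms on the left are at most $C_\gamma A^2$. As $\tilde y$ vanishes on $|x'|=t$, Sobolev's inequality gives $\|\tilde y\|_{L^6}\le C_\gamma A$. By H\"older's inequality,
\begin{equation}\label{holder}
\int_{|x'|\le\rho\wedge t}\Big(1+\frac{|\tilde y|}A\Big)\frac{dx'}{|x'|^2}\le C_\gamma\rho^{1/2}.
\end{equation}

Between $0$ and $v$, the function $b$ has constant sign and slope at most $L(|v|)$, and $b(0)=0$. Hence
$$
b(v)^2\le2L(|v|)V(v)\le2L(A)(1+|v|/A)V(v).
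$$
The Cauchy--Schwarz inequality and \eqref{holder} now give the claim with $b(y)$ in place of $b(u)$. By \eqref{diff} and \eqref{holder}, the difference contributes at most $C_\gamma A\rho^{1/2}$.
\end{proof}

For a deterministic force $g$, we call the solution of $u=Z+\GG(b(u)+g)$ on $D$ the \emph{controlled solution}.

\begin{lem}\label{cost}
Assume (H). Let $g$ be a polynomial of degree at most two in $x$, whose coefficients are Borel functions of $t$ bounded by $\gamma A$, with $A\ge1$. If the controlled solution belongs to a Borel set $E\subset\CC(D)$ with probability at least $1/2$, then $\pp_b(E)\ge e^{-C_{\beta,\gamma}A^2}$.
\end{lem}

\begin{proof}
Multiply $g$ by a fixed smooth cutoff in $x$ equal to one on the unit ball. Nothing changes on $D$, and the new force is $g_h$ with $\|h\|_{\HH_1}\le C_{\beta,\gamma}A$ by \eqref{CM}. Apply (G.2).
\end{proof}

From now on we write
$$
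r=|x|,\qquad\xi=t+r,\qquad\eta=t-r,\qquad m=r^2-(1-t)^2=-(1-\xi)(1-\eta).
$$
On $D$ we have $-1\le m\le0$, and $m=0$ on the lateral boundary $\{\xi=1\}$. A set $\{\xi\le\xi_0\}$ contains the backward cone of each of its points. Also,
\begin{equation}\label{vertex}
\GG\psi(1,0)=\int_0^1r\,\big(\text{mean of $\psi(1-r,\cdot)$ over $|x|=r$}\big)\,dr .
\end{equation}

\begin{lem}\label{radial}
Let $\psi$ be bounded and radial on $D$, and zero for $t<0$. Then
\begin{equation}\label{Psi}
\Psi(\xi,\eta):=r\,\GG\psi=\frac14\int_\eta^\xi\!\!\int_{-1}^\eta(r\psi)(\xi',\eta')\,d\eta'd\xi' .
\end{equation}
Suppose that $0\le\psi\le B$ and that $\psi=0$ for $\xi<1-S$. Then $0\le\Psi\le BS/2$. In the region $\eta\le1-S$, we also have $0\le\partial_\xi\Psi\le B$ and $0\le\partial_\eta\Psi\le BS$.
\end{lem}

\begin{proof}
Both sides of \eqref{Psi} solve $4\partial_\xi\partial_\eta\Psi=r\psi$ and vanish for $r=0$ and for $t\le0$. The bounds follow at once, because for $\eta\le1-S$ the lower limit of the $\xi'$-integral can be replaced by $1-S$.
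\end{proof}

The last lemma allows the solution to cross a steep part of the potential without amplifying the noise. It combines the Riccati substitution with the classical representation of a propagator as a superposition of free propagators. Its constants do not depend on the size of $a'$.

\begin{lem}\label{linear}
Let $a$ be Lipschitz on $[0,1]$ with $\int_0^1|a|\le1$. Put $\Pi(t)=a'(t)+a(t)^2$, and let $Y$ solve $Y=Z+\GG(\Pi Y)$. Then $\ee\|Y\|\le C_\beta$. If $X=Z+\GG(\Pi X+\psi)$ on $D$, with $X$ and $\psi$ bounded, then
$$
|X-Y|(t,x)\le3\int_0^t\sup_{|x'|\le1-s}|\psi(s,x')|\,ds .
$$
\end{lem}

\begin{proof}
The fundamental solution of $\Box-\Pi$ from time $s$ to time $t$ has Fourier transform $y=y(t,s,k)$, where $y''+|k|^2y=\Pi y$, and $y=0$, $y'=1$ at $t=s$. The function $p=y'-ay+i|k|y$ satisfies
$$
p'=i|k|p-a\bar p,\qquad p(s)=1 .
$$
Iterating Duhamel's formula gives $p=\int e^{i|k|\tau}\nu_{t,s}(d\tau)$. Here $\nu_{t,s}$ is a real measure, independent of $k$, supported in $|\tau|\le t-s$, and of total variation at most $\exp\int|a|\le3$. Taking imaginary parts,
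$$
y=\int\frac{\sin(|k|\tau)}{|k|}\,\nu_{t,s}(d\tau).
$$
The fundamental solution is therefore $\int\operatorname{sgn}(\tau)G(|\tau|)\,\nu_{t,s}(d\tau)$. This measure is supported in the ball of radius $t-s$ and has total variation at most $3$, which proves the second claim.

The field $Y$ is the stochastic convolution with this kernel. Put $J(t)=\exp(-\int_0^ta)$, and set $y=0$ for $t<s$. Then $|Jy|\le9/|k|$ and $|\partial_t(Jy)|=|J\operatorname{Re}p|\le9$. For two points of $D$ at distance $\varepsilon$, the increment of $JY$ thus has variance at most
$$
C\int\min(\varepsilon^2,|k|^{-2})\,\mu(dk)=C_\beta\,\varepsilon^{2-\beta}.
$$
Since $Y(0,\cdot)=0$ and $J\ge1/3$, Dudley's entropy bound gives $\ee\|Y\|\le C_\beta$.
\end{proof}

\subsection{The proof of Theorem \ref{upper}}

\begin{proof}
The truncated drifts $b((-n)\vee v\wedge n)$ are Lipschitz and satisfy (H.2). Apply Lemma \ref{energy} pathwise to the corresponding solutions, with $z=Z$, $g=0$, $M=A=1+\|Z\|$, $\gamma=L(A)$ and $\rho=1$. It bounds them on $D$ independently of $n$, so for large $n$ they solve the original equation. Uniqueness follows from the local Lipschitz property. The translates of $D$ cover $[0,1]\times\rr^3$, and the solutions agree on overlaps.

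Now fix $M=M(\beta)$ as in (G.1). For large $A$ we have $M\le A$ and $L(A)\le(\ell+1)A$. By \eqref{CM}, outside an event of probability $e^{-A^2/2}$, Lemma \ref{energy} applies with $g=g_h$ and $\gamma=\gamma(\beta,\ell)$. It gives
$$
\|u\|\le M+C_\beta A+C_\gamma A\sqrt{L(A)} .
$$
Take $A=\sqrt2\lambda$ and use \eqref{conc}.
\end{proof}

\subsection{The proof of Theorem \ref{mono}}

We begin with the simpler example. A constant force $-NA$ acts above the level $A$ and pushes the solution back below it. We keep this force switched on along the cone by letting the active layer thicken exponentially.

\begin{proof}
If $\sup L\le e^{8000}$, take $b=0$ and $c$ small. Otherwise, for $A\ge1$ with $L(A)\ge e^{8000}$, put
$$
N=\tfrac1{80}\log L(A)\ge100,\qquad B=NA,\qquad n=32N,
$$
$$
s(t)=n^{-2}e^{n(t-1)},\qquad\delta=\tfrac14As(0).
$$
Then $2B/\delta=8Nn^2e^n\le e^{40N}=\sqrt{L(A)}$. In particular, $\delta\to\infty$ as $A\to\infty$.

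Fix $M_0$ with $\pp(\|Z\|\le M_0)\ge1/2$. Choose such levels $A_j$, with associated parameters $N_j,B_j,\delta_j$, increasing so fast that
$$
\delta_j\ge M_0+\sum_{i<j}B_i,\qquad A_{j+1}>3A_j+B_j .
$$
Let $\Theta$ be smooth, with $\Theta=0$ on $(-\infty,0]$, $\Theta=1$ on $[1,\infty)$ and $0\le\Theta'\le2$. Define
$$
b=\sum_jb_j,\qquad b_j(v)=-\operatorname{sgn}(v)\,B_j\,\Theta\Big(\frac{|v|-A_j}{\delta_j}\Big).
$$
This drift is smooth, odd and nonincreasing. The $b_j'$ have disjoint supports, so (H.2) holds.

Fix $j$ and drop it from the parameters. Let $\zeta:[0,1]\to[0,1]$ be a fixed smooth function, zero near $0$ and one on $[1/2,1]$. Put
$$
U=A\zeta(t)\big(1+m+s(t)\big),\qquad g=\Box U .
$$
Since $s,s',s''\le1$, the force $g$ is as in Lemma \ref{cost}, with an absolute constant $\gamma$. On $D$ we have $0\le U\le A(1+m+s)\le2A$.

Work on the event $\|Z\|\le M_0$, and let $u$ be the controlled solution for the drift $\sum_{i\le j}b_i$. Then
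$$
u=U+X+\GG b_j(u),\qquad X:=Z+\sum_{i<j}\GG b_i(u),\qquad\|X\|\le\delta .
$$
Thus $\|u\|\le3A+B<A_{j+1}$, and $u$ is also the controlled solution for $b$.

Let $t_*\le3/4$ be the largest time up to which $u\ge-A$ on $D$. For $t\le t_*$ we have $b_j(u)\le0$, so $u\le A(1+m+2s)$. Since $1-\eta\ge1/4$ and $t\le(1+\eta)/2$, the function $b_j(u)$ vanishes for $t\le t_*$ outside the set
$$
\Sigma=\Big\{1-\xi\le8s\Big(\frac{1+\eta}2\Big)\Big\}\subset\{1-\xi\le8n^{-2}\}.
$$
In the last set, $r\ge1/5$ when $t\le3/4$. Lemma \ref{radial} gives $|\GG b_j(u)|\le20Bn^{-2}<A/2$. Hence $u\ge-\delta-A/2>-A$ up to time $t_*$, and so $t_*=3/4$.

On $\{\xi=1\}$, for $1/2\le t\le3/4$, formula \eqref{Psi} gives the finer bound
$$
|\GG b_j(u)|\le B\,\GG\one_\Sigma\le\frac B{4r}\int_{-\infty}^{2t-1}8s\Big(\frac{1+\eta'}2\Big)d\eta'
\le\frac{16Bs(t)}n=\frac{As(t)}2 .
$$
There $u\ge A+As(t)/2-\delta\ge A+\delta$, that is, $b_j(u)=-B$. In \eqref{vertex} we therefore have $b_j(u)\le0$ for $r\ge1/2$, $b_j(u)=-B$ for $1/4\le r\le1/2$, and $b_j(u)\le B$ for $r\le1/4$. It follows that
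$$
u(1,0)\le3A-\frac{3B}{32}+\frac B{32}\le-\frac{NA}{32}.
$$

By Lemma \ref{cost}, the solution of \eqref{SPDE} satisfies this inequality with probability at least $e^{-\lambda_j^2}$, where $\lambda_j=C_\beta A_j$. Together with \eqref{conc}, this proves the tail bound. If $L$ is unbounded, then $N_j\to\infty$ and the exponential moments diverge.

Finally, let $\Phi\ge0$ be an integrable $1$-Lipschitz function of the path, such as $|u(1,0)|$. If $\qq$ is $\pp_b$ conditioned on $\{\Phi>R\}$, then
\begin{equation}\label{cond}
W_1(\qq,\pp_b)\ge R-\ee\Phi,\qquad\mathbf H(\qq|\pp_b)=-\log\pp_b(\Phi>R).
\end{equation}
When $N_j\to\infty$, this excludes ${\bf T_1}$, and hence every ${\bf T_p}$.
\end{proof}

\subsection{The proof of Theorem \ref{sharp}}

Here the potential $V$ is a staircase. The control first lifts the solution onto a flat step of height of order $A^2$. It then brings the solution to the edge of that step along the cone, and holds it on the slope just beyond the edge, where the force has size $A\sqrt{L(A)}$.

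\begin{proof}
We shall choose a large absolute constant $K_*$, then $M=M(\beta)\ge1$, and then a small $\kappa_0=\kappa_0(\beta)\le1/(2M)$. In this proof, $C$ denotes absolute constants.

\medskip
\noindent{\it Step 1. The drift.}
Put $\kappa=\kappa_0/(\ell+1)$. If $\kappa\sup L\le K_*$, take $b=0$ and $c$ small. Otherwise set
$$
A_i=4^iA_0,\qquad K_i=\kappa L(A_i),\qquad\delta_i=\frac{A_i}{100\sqrt{K_i}},\qquad i\ge0 .
$$
We take $A_0$ large compared with $M$, and such that $K_*\le K_i\le\kappa_0A_i$ for all $i$. In particular, $\delta_i\ge\sqrt{A_0}/100$. Let $b$ be odd, with
$$
b(v)=-\sum_{i\ge0}K_i\big(3\delta_i-|v-A_i+3\delta_i|\big)_+,\qquad v\ge0 .
$$
The $i$th tooth is supported in $[A_i-6\delta_i,A_i]\subset[0.94A_i,A_i]$ and has area $9\cdot10^{-4}A_i^2$. Thus $V(v)\le v^2$. By \eqref{conc},
\begin{equation}\label{slope}
|b'(v)|\le2\kappa L(|v|)\le L(|v|),
\end{equation}
so (H.2) holds.

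Fix $j$. Write $A,K,\delta$ for $A_j,K_j,\delta_j$, and put $B=3K\delta$ and $\phi(w)=-b(A-w)$. Then
\begin{equation}\label{phi}
\phi(w)=Kw_+\ \text{ on }[-2A,3\delta],\qquad0\le\phi\le B\ \text{ on }[-2A,A].
\end{equation}
We now construct a deterministic force $g$. Until the end of Step 5, $u$ is the controlled solution.

\medskip
\noindent{\it Step 2. Climbing the staircase.}
Let $U(t)$ solve $U''=2^{10}A+b(U)$, with $U(0)=U'(0)=0$, until the time $t_1$ when $U=2A$. Since $U'^2=2^{11}AU-2V(U)$,
\begin{equation}\label{speed}
2^{10}AU\le U'^2\le2^{11}AU,\qquad t_1<1/10,\qquad U'(t_1)\le64A .
\end{equation}
Take $g=2^{10}A$ for $t\le t_1$, and define on $D$
$$
X:=Z+\GG\big(\one_{t\le t_1}(b(u)-b(U))\big).
$$
This field does not depend on the later choice of $g$, and $X=u-U$ for $t\le t_1$. We claim that, for a suitable $M=M(\beta)$, the event
$$
\Omega_0=\{\|Z\|\le M,\ \|X\|\le M\}
$$
has probability at least $1/2$.

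Put $a=b(U)/U'$ on $(0,t_1)$ and $a=0$ elsewhere. This function is Lipschitz, because $b(U)$ vanishes near $0$ and near $t_1$. Almost everywhere on $(0,t_1)$,
$$
\Pi:=a'+a^2=b'(U)-a_1,\qquad a_1:=2^{10}A\,b(U)/U'^2 .
$$
Changing variables from $t$ to $U$ and using \eqref{speed}, we get
$$
\int|a|\,dt\le\sum_{i\le j}\frac{9\cdot10^{-4}A_i^2}{2^9AA_i}\le1,\qquad
\int|a_1|\,dt\le C\sum_{i\le j}\sqrt{A_i/A}\le C .
$$
Let $Y$ be as in Lemma \ref{linear}. There is $M_0=M_0(\beta)\ge1$ such that $\|Z\|$ and $\|Y\|$ are both at most $M_0$ with probability at least $1/2$.

We have $X=Z+\GG(\Pi X+\psi)$, where
$$
\psi=\one_{t\le t_1}\big(b(U+X)-b(U)-b'(U)X+a_1X\big).
$$
Recall that $b$ is piecewise linear. As long as $|X|\le M\le A_0/4$, we have $|\psi|\le a_2(t)|X|$, with
$$
a_2(t)=\one_{t\le t_1}\Big(|a_1(t)|+\sum_{i\le j}\sum_v2K_i\one_{|U(t)-v|\le M}\Big),
$$
where $v$ runs over the three corners of the $i$th tooth. By \eqref{speed} and $MK_i\le A_i$,
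$$
\int a_2\,dt\le C+C\sum_{i\le j}\frac{MK_i}{\sqrt{AA_i}}\le C_1,
$$
with $C_1$ absolute. Lemma \ref{linear} and Gronwall's inequality give $|X|\le e^{3C_1}\|Y\|$ up to the first time at which $|X|$ reaches $M$. With $M=2e^{3C_1}M_0$, there is no such time when $\|Y\|\le M_0$. The claim follows.

\medskip
\noindent{\it Step 3. A deterministic front.}
Put $S=K^{-7/8}$ and $\tau=K^{-1/4}$, so that
\begin{equation}\label{sizes}
AS=100K^{-3/8}\delta,\qquad BS=3K^{1/8}\delta=0.03K^{-3/8}A .
\end{equation}
Fix smooth functions $\omega,\zeta,\chi$ of time such that
\begin{itemize}
\item $\omega(0)=0$, $\omega'(0)=1$ and $|\omega|\le1/256$;
\item $0\le\zeta\le1$, with $\zeta=0$ for $t\le1/10$ and $\zeta=1$ for $t\ge1/8$;
\item $\chi$ is nonincreasing, with $\chi=1/4$ for $t\le1/5$ and $\chi=0$ for $t\ge1/4$.
\end{itemize}
For $t\ge t_1$ define
\begin{equation}\label{w0}
w_0=(1-\zeta)\big(M-A-U'(t_1)\omega(t-t_1)\big)+\zeta A(m+S-\chi)-R(t),
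\end{equation}
where the correction $R\ge0$ is specified below. On $D'=D\cap\{t_1\le t\le3/4\}$, let $\bar w$ solve
\begin{equation}\label{wbar}
\bar w=w_0+\GG\big(\one_{t>t_1}\bar\phi(\bar w)\big),\qquad\bar\phi(w):=K\min(w_+,3\delta).
\end{equation}
This solution is radial. Let $I(t)$ be the value of $\bar w-w_0$ on $\{\xi=1\}$ at time $t$. Extend it by $I=0$ for $t<t_1$ and $I=I(3/4)$ for $t>3/4$.

The correction is meant to stop the growth of $\bar w$ at the height $\delta$. Let $\vartheta$ be a smooth probability density on $[\tau,2\tau]$ with $\int|\vartheta'|\le C/\tau$, and set
$$
R=\vartheta*(I-\delta)_+ .
$$
The values of $R$ up to time $t+\tau$ depend only on those of $I$ up to time $t$. Hence $R$ and $\bar w$ are defined together in finitely many steps.

Since $R\ge0$, we have $w_0\le0$ for $t\le1/5$, and $w_0\le A(m+S)$ for $t\ge1/8$. As $1-\eta\ge1/4$ on $D'$, it follows by uniqueness that the source in \eqref{wbar} vanishes outside the layer
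$$
\{t\ge1/5,\ 1-\xi\le4S\}.
$$
In this layer $r\ge1/5$, and the source lies between $0$ and $B$. By Lemma \ref{radial}, $I$ is nondecreasing and $I,I'\le CBS$. With \eqref{sizes}, this gives
\begin{equation}\label{R}
\begin{gathered}
R+|R'|\le CK^{-3/8}A,\qquad|R''|\le CK^{-1/8}A,\\
0\le(I-\delta)_+-R\le CK^{-1/8}\delta .
\end{gathered}
\end{equation}
For $K_*$ large, we conclude that $w_0\ge-3A/2$ on $D\cap\{t\ge t_1\}$, and that
\begin{equation}\label{timeder}
\partial_tw_0\ge A/4,\qquad|\partial_t\bar w|\le C(A+B)\qquad\text{for }1/8\le t\le3/4 .
\end{equation}
The second bound uses Lemma \ref{radial} again. We claim that
\begin{equation}\label{front}
\bar w\le2\delta\ \text{ on }D',\qquad\bar w\ge\delta\ \text{ on }\{\xi=1,\ 1/2\le t\le3/4\}.
\end{equation}

Outside the layer, $\bar w=w_0\le0$. At a point of the layer we have $\xi\le1$ and $0\le\eta-(2t-1)\le4S$. Lemma \ref{radial} then gives $\bar w-w_0\le I(t)+CBS^2$. Therefore
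$$
\bar w\le AS+I-R+CBS^2\le(1+CK^{-1/8})\delta\le2\delta .
$$
In particular, $\bar\phi(\bar w)=K\bar w_+$.

Suppose that $I(1/2)<\delta$. Then $R=0$ for $t\le1/2$. On the rectangle $1-S/4\le\xi\le1$, $-1/4\le\eta\le0$, we have $1/4\le t\le1/2$, $r\ge1/4$ and $w_0\ge AS/2$. By \eqref{Psi}, on this rectangle
$$
(r\bar w)(\xi,\eta)\ge\frac{AS}8+\frac K4\int_{1-S/4}^\xi\int_{-1/4}^\eta r\bar w\,d\eta'd\xi' .
$$
Iterating four times, we find at the corner $\xi=1$, $\eta=0$ that
$$
r\bar w\ge\frac{AS}8\,\frac{(KS/64)^4}{(4!)^2}\ge\frac{K^{1/8}\delta}C .
$$
For $K_*$ large, this contradicts $\bar w\le2\delta$. Hence $I\ge\delta$ for $t\ge1/2$. On $\{\xi=1\}$ we then have $\bar w=AS+I-R\ge\delta$ by \eqref{R}, and \eqref{front} is proved.

\medskip
\noindent{\it Step 4. The front survives the noise.}
For $t>t_1$ put $U=A+M-w_0$ and $g=\Box U$. By \eqref{w0}, $U$ and $\partial_tU$ are continuous at $t_1$. By \eqref{R}, the whole force $g$ is as in Lemma \ref{cost}, with an absolute constant $\gamma$. For $t\ge t_1$, the function $w=A-u$ solves
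\begin{equation}\label{w}
w=w_0-M-X+\GG\big(\one_{t>t_1}\phi(w)\big).
\end{equation}

Work on $\Omega_0$, and put $\theta=8M/A\le1/24$. By \eqref{timeder},
$$
w_0(t-\theta,x)\le w_0(t,x)-M-X(t,x)\le w_0(t,x),\qquad1/6\le t\le3/4 .
$$
Let $w^*$ solve \eqref{w} on $D'$ with the nondecreasing function $\bar\phi$ in place of $\phi$. The sources for $w^*$, $\bar w$ and $\bar w(\cdot-\theta,\cdot)$ all vanish before time $1/5$. Comparison therefore gives
$$
\bar w(t-\theta,x)\le w^*(t,x)\le\bar w(t,x),\qquad1/6\le t\le3/4 .
$$
Thus $-2A\le w_0-2M\le w^*\le2\delta$ on $D'$. By \eqref{phi} and uniqueness, $w=w^*$ there. On $\{\xi=1,\ 1/2\le t\le3/4\}$, the bounds \eqref{timeder} and \eqref{front} yield
$$
w\ge\delta-C\theta(A+B)\ge\delta-CM-CM\kappa_0\delta\ge\delta/2,
$$
once $M\kappa_0$ is small and $A_0$ is large. Hence
\begin{equation}\label{force}
b(u)\le-K\delta/2\qquad\text{on }\{\xi=1,\ 1/4\le r\le1/2\}.
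\end{equation}

\medskip
\noindent{\it Step 5. The rest of the cone.}
By \eqref{slope}, Lemma \ref{energy} applies on $\Omega_0$ with $z=Z$ and with $2\kappa L$ in place of $L$. Its constant $\gamma$ is absolute, because $2\kappa L(A)=2K$ and $2MK\le A$. So the part $r\le\rho$ of \eqref{vertex}, for $\psi=|b(u)|$, is at most $C\rho^{1/4}A\sqrt K$. Since $A\sqrt K=100K\delta$, we can fix an absolute $\rho<1/4$ for which this part is at most $K\delta/64$.

Next we show that $b(u)\le0$ on $D\cap\{t_1\le t\le1-\rho\}$. Let $\hat w$ solve \eqref{w} on this set with $\phi$ replaced by $\phi\one_{[-2A,A]}$. This function is Lipschitz and takes values in $[0,B]$. Thus $\hat w\ge w_0-2M\ge-2A$. Since $1-\eta\ge\rho$, we have $w_0\le0$ where $1-\xi\ge S/\rho$. There $\hat w\le0$ and the source vanishes. In the remaining layer $r\ge\rho/2$, and Lemma \ref{radial} and \eqref{sizes} give
$$
\hat w\le AS+BS/\rho^2\le A
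$$
for $K_*$ large. Hence $w=\hat w$, so $u\ge0$ and $b(u)\le0$, as claimed.

We have $u=U+X+\GG(\one_{t>t_1}b(u))$ and $U+X\le3A$. Combining the last two paragraphs with \eqref{vertex} and \eqref{force}, we obtain on $\Omega_0$
$$
u(1,0)\le3A-\frac3{32}\cdot\frac{K\delta}2+\frac{K\delta}{64}
=3A-\frac{A\sqrt K}{3200}\le-\frac{A\sqrt K}{6400},
$$
again for $K_*$ large.

\medskip
\noindent{\it Step 6. Conclusion.}
By Lemma \ref{cost}, for every $j$ the solution of \eqref{SPDE} satisfies
$$
\pp\Big(|u(1,0)|\ge\tfrac1{6400}A_j\sqrt{\kappa L(A_j)}\Big)\ge e^{-C_\beta A_j^2}.
$$
Given a large $\lambda$, choose $j$ with $C_\beta A_j^2\le\lambda^2<16C_\beta A_j^2$ and use \eqref{conc}.
\end{proof}

\subsection{The proofs of the corollaries and of Proposition \ref{exact}}

\begin{proof}[Proof of Corollary \ref{power}]
Here $\lambda\sqrt{L(\lambda)}\asymp\lambda^{(q+1)/2}$. Theorems \ref{upper} and \ref{sharp} give the tail estimate in (b), and \eqref{cond} gives the rest of (b).

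Bolley and Villani \cite{BV} proved that if $p\ge1$ and $\ee\exp(\varepsilon\|u\|^p)<\infty$ for some $\varepsilon>0$, then $W_p\le C(\mathbf H^{1/p}+\mathbf H^{1/(2p)})$. By Theorem \ref{upper}, this applies for $1\le p\le4/(q+1)$. To obtain (a), use $p=1$ when $\mathbf H\le1$, and use $p=4/(q+1)$ with $W_1\le W_p$ when $\mathbf H>1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lip}]
The first claim follows from \eqref{cond} with $\Phi=\sup_{TD}|u|$. The scaling \eqref{scale} replaces $K$ by $KT^2$ and divides $\Lambda_T$ by $T^{3-\beta}$. Now apply the three theorems with $L\equiv KT^2$, for which $\ell=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
The fundamental solution $\Gamma$ of $\Box-K$ is the kernel of $\sum_{n\ge0}K^n\GG^{n+1}$. It is nonnegative, and $C_*=\int_0^T\|\Gamma(t)\|_\HH^2\,dt$. Let $u$ and $u'$ be the solutions driven by $Z$ and $Z+\GG g_h$. Writing $b(u')-b(u)=\Pi\,(u'-u)$, with $\Pi$ Borel and $|\Pi|\le K$, we get
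$$
u'-u=\sum_{n\ge0}(\GG\Pi)^n\GG g_h .
$$
For this fixed $\Pi$, the kernel of the operator on the right is bounded in absolute value by $\Gamma$. Since $f\ge0$, its $\HH_T$-norm at each point $(t,x)$ is at most $\sqrt{C_*}$. So the right side is bounded by $\sqrt{C_*}\,\|h\|_{\HH_T}$, first for smooth $h$ and then for all $h$ by density.

Given $\qq$ of finite entropy, tilt the law of $Z$ by the density $\frac{d\qq}{d\pp_b}(u)$. The tilted law has entropy $\mathbf H(\qq|\pp_b)$, and (G.3) gives ${\bf T_2}(C_*)$. For $b(v)=Kv$, the variable $u(T,0)$ is Gaussian with variance $C_*$, so \eqref{cond} excludes every smaller constant.
\end{proof}

\end{document}
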